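\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ghat}{\hat g}
\newcommand{\rhob}{\bar\rho}
\newcommand{\pib}{\bar\pi}
\newcommand{\Done}{\mathcal{D}_1}
\newcommand{\Dtwo}{\mathcal{D}_2}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Loss and Its Complement: A Symmetric Proof of the\\
Per-Domain Contamination Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manoharan's C3R layer calibrates a retriever on inferred query domains and
certifies its contamination risk on the true ones. We give a simpler proof of
that certificate, with the same bound and confidence level. The router's two
error rates play the same role: impurity acts on the loss $L$ as misrouting acts
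on its complement $B-L$. One elementary inequality, applied to both terms of
$B=L+(B-L)$, therefore gives the certificate in a single line. The original
proof's intermediate bound in the unknown error rates, its monotonicity analysis
and its side condition on the budget are no longer needed. We also show that one
i.i.d.\ sample can serve as both calibration splits, even when the budgets are
rescaled by router errors estimated from that sample.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A retriever that searches several bodies of documents at once may answer a query
from one \emph{domain} with evidence from another. The share of such results in
the returned list is the \emph{contamination} of the query. An operator would
like to bound its mean in each domain, but sees only a router's guess of the
domain to which a query belongs.

The main theorem of Manoharan~\cite{c3r} deals with this mismatch. Let the loss
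$L$ lie in $[0,B]$. Let $A$ be the event that a query belongs to a given domain,
and $G$ the event that it is routed there. Calibration supplies upper confidence
bounds $\alpha$ on $\E[L\mid G]$, $\rhob$ on the fraction of $A$ outside $G$,
and $\pib$ on the fraction of $G$ outside $A$. The theorem concludes that
$\E[L\mid A]\le(1-\rhob)\alpha/(1-\pib)+\rhob B$.

This formula treats $\rhob$ and $\pib$ differently, and so does its original
proof. After rearrangement the difference disappears, and the proof becomes
\[
B=\E[L\mid A\cap G]+\E[B-L\mid A\cap G]
\le\frac{\E[L\mid G]}{1-\pib}+\frac{\E[B-L\mid A]}{1-\rhob}.
\]
Both terms are bounded for the same reason: conditioning on an event of
probability at least $s$ multiplies the mean of a nonnegative variable by at
most $1/s$.

\paragraph{Contributions.}
The certificate and the calibration procedure are Manoharan's. This note adds
two things.
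\begin{enumerate}
\item \textbf{A symmetric proof (Theorem~\ref{thm:main},
Appendix~\ref{app:proof}).} The display above and a union bound give the whole
theorem, simultaneously over domains and with heterogeneous budgets.
\item \textbf{Calibration from one sample (Corollary~\ref{cor:one}).} Both for
fixed budgets and for the rescaled budgets that C3R deploys, the router bounds
and the thresholds may be computed from the same queries.
\end{enumerate}

\paragraph{Results preview.}
Appendix~\ref{app:proof} replaces the proof in~\cite[Appendix~A]{c3r} and starts
from the same two standard inputs, Clopper--Pearson coverage and risk control
within an observed group. The original proof is already elementary, so the gain
lies in the steps removed, which Section~\ref{sec:related} lists. The source
quotes the two inputs without proof. To be self-contained we verify them in
Appendix~\ref{app:details}, where the only concentration result taken from the
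literature is Hoeffding's inequality.

\section{Related Work}
\label{sec:related}

\paragraph{The original argument.}
The only earlier proof of the certificate that we know is the one
in~\cite{c3r}. It has five steps. It (i) splits the true-domain risk into
correctly routed and misrouted parts, charging $B$ to the latter; (ii) bounds
the correctly routed part using $L\ge0$; (iii) combines these into a bound in
the unknown rates $\rho,\pi$; (iv) shows that this bound increases with $\pi$,
and with $\rho$ provided $\alpha\le B(1-\pi)$, so that confidence bounds may be
substituted; and (v) takes a union bound. We keep (ii) and (v). A second use of
(ii), on $B-L$, does the work of (i), (iii) and (iv). Each error rate then
enters only through the denominator under a nonnegative mean, where its
confidence bound can be inserted at once.

\paragraph{Guarantees through noisy groups.}
Bounds on a mean under contaminated sampling are classical; see Horowitz and
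Manski~\cite{hm}. In algorithmic fairness, Wang et al.~\cite{wang} pass from
noisy groups to true groups at the cost of a total variation distance. Prost et
al.~\cite{prost} are closer to our argument. They expand both conditional means
around the cell on which proxy and truth agree, and obtain an additive error
bound from precision and recall. We use the same cell. The conditioning
inequality itself is folklore.

\paragraph{Finite-sample risk control.}
The router bounds are those of Clopper and Pearson~\cite{cp}. The thresholds
come from the risk-controlling prediction sets (RCPS) of Bates et
al.~\cite{rcps}, with the tail bounds of Hoeffding~\cite{hoeffding} and
Bentkus~\cite{bentkus}. Our verification of these inputs follows their ideas. In
particular, deriving the factor $e$ in Bentkus's bound from convex comparison
and log-concavity goes back to Kemperman and Pinelis
(see~\cite{bentkus,fresen}), and our computation parallels the one for the
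geometric mean of $p$-values~\cite{vw}. We also need a small fact about
independence in exchangeable vectors, a subject treated in general by
Sadeghi~\cite{sadeghi}. We claim no novelty for these auxiliary facts.

\section{Problem Setup}
\label{sec:setup}

\paragraph{Domains and routing.}
A query $q$ has a true domain $y(q)\in\{1,\dots,C\}$. A router assigns it to a
group $\ghat(q)$, which is either a domain or an extra group for ambiguous
queries. For a domain $c$, write $A_c=\{y=c\}$ and $G_c=\{\ghat=c\}$. Both
events are taken to have positive probability, so that the \emph{misrouting
rate} and the \emph{impurity}
\[
\rho_c=1-\Pr(G_c\mid A_c),\qquad \pi_c=1-\Pr(A_c\mid G_c)
\]
are defined.

\paragraph{Contamination.}
A threshold $\tau$, from a fixed subset of the real line, determines which
documents are served. Let $\ell_q(\tau)$ be the contamination of the resulting
list, and let $\tilde\ell_q(\tau)=\max_{\tau'\le\tau}\ell_q(\tau')$ be its
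nondecreasing envelope. Each group $g$ either receives a threshold $\tau_g$ or
\emph{abstains}. The served loss is $L(q)=\ell_q(\tau_{\ghat(q)})$, with $L=0$
on abstaining groups. This is the quantity called CSCR@$K$ in~\cite{c3r}. Risks
such as $\E[L\mid A_c]$ are population means over $q$ with the calibrated
thresholds held fixed.

\section{Latent-Group Risk Control by Symmetry}
\label{sec:theory}

\paragraph{The two splits.}
C3R uses two labeled samples $\Done$ and $\Dtwo$ of fixed positive sizes.
\begin{itemize}
\item From $\Done$ it computes one-sided Clopper--Pearson upper bounds
$\rhob_c$ and $\pib_c$. The budgets $\alpha_c$ may be constants or functions of
$\Done$.
\item From the queries of $\Dtwo$ in $G_c$ it selects a threshold $\tau_c$
whose envelope loss passes the RCPS test at budget $\alpha_c$. If none passes,
the domain abstains. It may also abstain for any other reason.
\end{itemize}
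Appendix~\ref{app:details} defines both procedures. They are designed to
deliver, for each non-abstaining domain, the three statements
\begin{equation}
\Pr(G_c\mid A_c)\ge1-\rhob_c,\qquad
\Pr(A_c\mid G_c)\ge1-\pib_c,\qquad
\E[L\mid G_c]\le\alpha_c.
\label{eq:inputs}
\end{equation}
Each of these $3C$ statements is given an error level in advance, and the levels
sum to at most $\gamma\in(0,1)$. The choice in~\cite{c3r} is $\gamma/(3C+1)$
each, with one share kept for the ambiguous group. The assumptions are those of
the source.

\begin{assumption}[Exchangeability]\label{ass:exch}
The joint law of the labeled calibration and test queries is invariant under
permutations.
\end{assumption}
\begin{assumption}[Bounded loss]\label{ass:bdd}
For a constant $B\le1$, every $\ell_q(\tau)$ lies between $0$ and $B$.
\end{assumption}
\begin{assumption}[Split independence]\label{ass:indep}
The sample $\Dtwo$ is independent of $\Done$. The router is fitted on separate
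data and is treated as fixed.
\end{assumption}

\begin{theorem}[Transfer certificate; {\cite[Theorem~1]{c3r}}]\label{thm:main}
Under Assumptions~\ref{ass:exch}--\ref{ass:indep}, the following holds with
probability at least $1-\gamma$ over the calibration data. Every non-abstaining
domain $c$ with $\pib_c<1$ satisfies
\begin{equation}
\E[L\mid y=c]\le(1-\rhob_c)\frac{\alpha_c}{1-\pib_c}+\rhob_cB,
\label{eq:cert}
\end{equation}
and every other domain has risk at most $B$.
\end{theorem}

The source also requires $\alpha_c\le B(1-\pib_c)$, which its monotonicity step
uses. When this fails, the right side of~\eqref{eq:cert} is at least $B$.
Dropping the condition thus shortens the argument without improving the bound.

\paragraph{Intuition.}
The correctly routed queries form a large part of $G_c$, so their mean loss
cannot be much larger than that of $G_c$. They also form a large part of $A_c$,
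so their mean of $B-L$ cannot be much larger than that of $A_c$. Their two means
add up to $B$. A small loss on $G_c$ therefore forces a large complement on
$A_c$. Appendix~\ref{app:proof} gives the proof.

\paragraph{Why the slack cannot be reduced.}
Let $\rhob_c,\pib_c<1$ and $0\le\alpha_c\le B(1-\pib_c)$. Give $A_c\cap G_c$,
$A_c\setminus G_c$ and $G_c\setminus A_c$ masses proportional to $1$,
$\rhob_c/(1-\rhob_c)$ and $\pib_c/(1-\pib_c)$, and losses $\alpha_c/(1-\pib_c)$,
$B$ and $0$. Equality then holds throughout~\eqref{eq:inputs}
and~\eqref{eq:cert}. So no better bound follows from~\eqref{eq:inputs} and
boundedness alone.

\paragraph{Budget rescaling without a split.}
To meet a preassigned target $\alpha_c^\star\in[0,B]$, C3R chooses the budget
that makes the right side of~\eqref{eq:cert} equal to it. This budget can be
written as
\begin{equation}
\alpha_c=a_c(\rhob_c,\pib_c),\qquad
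a_c(r,s)=(1-s)\Bigl(B-\frac{B-\alpha_c^\star}{1-r}\Bigr).
\label{eq:rescale}
\end{equation}
The domain abstains if $\rhob_c=1$ or $\alpha_c\le0$. The source keeps $\Done$
and $\Dtwo$ independent to avoid circularity. For these budgets the precaution
is unnecessary, because whenever the router bounds hold, a positive budget is at
most the nonrandom number $a_c(\rho_c,\pi_c)$.

\begin{corollary}[One sample suffices]\label{cor:one}
Keep the router fixed and the loss bounded, and use a single i.i.d.\ sample as
both $\Done$ and $\Dtwo$.
\begin{enumerate}
\item[(a)] With constant budgets, the conclusion of Theorem~\ref{thm:main}
holds.
\item[(b)] With the budgets~\eqref{eq:rescale}, with probability at least
$1-\gamma$ every non-abstaining domain satisfies
$\E[L\mid y=c]\le\alpha_c^\star$.
\end{enumerate}
\end{corollary}

The proof is at the end of Appendix~\ref{app:details}.

\section{Conclusion}
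\label{sec:conclusion}

The C3R certificate is one conditioning inequality applied to a loss and to its
complement. Its proof needs no monotonicity analysis and no restriction on the
budget. The deployed procedure can also use all its calibration queries for both
of its estimation tasks.

\paragraph{Scope and limitations.}
The router must still be trained on separate data. Corollary~\ref{cor:one}
covers constant budgets and the rule~\eqref{eq:rescale}; for other
data-dependent budgets we retain the split. Our statements concern population
risk under the stated sampling assumptions. We make no claim about the source's
experiments, which resample a finite benchmark by domain.

\appendix

\section{Proof of the Transfer Certificate}
\label{app:proof}

By Clopper--Pearson coverage, the RCPS guarantee and a union bound, all the
statements~\eqref{eq:inputs} hold with probability at least $1-\gamma$. Fix such
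an outcome. Since $L\le B$, only non-abstaining domains with $\pib_c,\rhob_c<1$
need an argument.

For $X\ge0$ and events $U,V$ with $\Pr(U\cap V)>0$, we have
$\E[X\mid U\cap V]=\E[X\mathbf 1_V\mid U]/\Pr(V\mid U)\le\E[X\mid U]/\Pr(V\mid U)$.
Apply this to $L$ with $(U,V)=(G_c,A_c)$, and to $B-L$ with $(U,V)=(A_c,G_c)$.
By~\eqref{eq:inputs},
\begin{equation}
B=\E[L\mid A_c\cap G_c]+\E[B-L\mid A_c\cap G_c]
\le\frac{\alpha_c}{1-\pib_c}+\frac{B-\E[L\mid A_c]}{1-\rhob_c}.
\label{eq:line}
\end{equation}
Solving for $\E[L\mid A_c]$ gives~\eqref{eq:cert}. \qed

\section{Additional Details}
\label{app:details}

We verify the standard fact that each statement in~\eqref{eq:inputs} fails with
probability at most its error level, written $\delta$. We then prove
Corollary~\ref{cor:one}. Let $F_{n,\mu}$ be the distribution function of
$\mathrm{Bin}(n,\mu)$. We use the usual $p$-value principle: if $\phi$ is
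nondecreasing and $\Pr(Z\le z)\le\phi(z)$ for all $z$, then
\begin{equation}
\Pr(\phi(Z)\le u)\le u\qquad(u\ge0).
\label{eq:pvalue}
\end{equation}
Indeed, the set $\{\phi\le u\}$, if nonempty, is an increasing union of a
sequence of half-lines $(-\infty,z]$, each of mass at most $u$.

\paragraph{The calibration sample is i.i.d.}
Take any set $I$ of at least two calibration indices. Some permutation sends one
member of $I$ into $\Done$ and another into $\Dtwo$. By
Assumptions~\ref{ass:exch} and~\ref{ass:indep}, the queries indexed by $I$
therefore split into two nonempty independent blocks. Induction on $|I|$ gives
mutual independence, and exchangeability gives each query the law of the test
query. Consequently, given which queries of a sample lie in $A_c$ (or in $G_c$),
those queries are i.i.d.\ from the corresponding conditional law. We condition
in this way below and call their number $n$.

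\paragraph{Clopper--Pearson bounds.}
Let $\theta$ be $\rho_c$ or $\pi_c$. The number $N$ of routing errors among the
$n$ relevant queries is $\mathrm{Bin}(n,\theta)$. The upper bound is
$\bar\theta=\sup\{t\in[0,1]:F_{n,t}(N)>\delta\}$, which equals $1$ if $n=0$. If
$\theta>\bar\theta$, then $F_{n,\theta}(N)\le\delta$. By~\eqref{eq:pvalue}, this
has probability at most $\delta$.

\paragraph{The Hoeffding--Bentkus bound.}
Let $S$ be a sum of $n\ge1$ i.i.d.\ variables $X_i\in[0,1]$ with mean $\mu$.
For $0\le s\le n$,
\begin{equation}
\Pr(S\le s)\le p_n(s,\mu):=
\min\bigl\{\exp\bigl(-2n(\mu-s/n)_+^2\bigr),\;
e\,F_{n,\mu}(\lceil s\rceil)\bigr\}.
\label{eq:hb}
\end{equation}
The first bound is Hoeffding's inequality~\cite[Theorem~1]{hoeffding}. The
second is Bentkus's~\cite[(1.1)]{bentkus}, and it follows from~\eqref{eq:pvalue}
as we now show.

We may assume $0<\mu<1$. Put $F=F_{n,\mu}$ and $k=\lceil s\rceil$, and let $f$
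be the binomial mass function. The ratio $f(j-1)/f(j)=j(1-\mu)/((n-j+1)\mu)$
increases with $j\in\{0,\dots,n\}$. Hence so do
$F(j)/f(j)=\sum_{i\ge0}f(j-i)/f(j)$ and $F(j-1)/F(j)=1-f(j)/F(j)$. The piecewise
linear interpolant $\psi$ of $\log F(0),\dots,\log F(n)$ is therefore concave
and increasing. So $h(x)=(1+\psi(k)-\psi(x))_+$ is convex on $[0,n]$ and at
least $1$ on $[0,k]$. Given the $X_i$, toss independent coins with these success
probabilities, and let $T$ count the successes. Then $T\sim\mathrm{Bin}(n,\mu)$
and $\E[T\mid X_1,\dots,X_n]=S$. By Jensen's inequality and~\eqref{eq:pvalue},
\[
\Pr(S\le k)\le\E h(S)\le\E h(T)
=\int_0^\infty\Pr\bigl(F(T)<e^{1-u}F(k)\bigr)\,du\le e\,F(k).
\]

\paragraph{The RCPS guarantee.}
Let $S_\tau$ be the sum of $\tilde\ell_q(\tau)$ over the $n$ queries of $\Dtwo$
in $G_c$. A threshold $\tau$ \emph{passes at budget} $a\in[0,1]$ if $n\ge1$ and
$p_n(S_\tau,a)\le\delta$. Put $\mu_\tau=\E[\tilde\ell_q(\tau)\mid G_c]$. For
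each fixed $a$ we claim that
\begin{equation}
\Pr(\text{some $\tau$ with $\mu_\tau>a$ passes at budget $a$})\le\delta.
\label{eq:rcps}
\end{equation}
The function $p_n$ is nondecreasing in its first argument and nonincreasing in
its second. If a given $\tau$ with $\mu_\tau>a$ passes, then
$p_n(S_\tau,\mu_\tau)\le\delta$, which has probability at most $\delta$
by~\eqref{eq:pvalue} and~\eqref{eq:hb}. The event that $\tau$ passes grows as
$\tau$ decreases. The union in~\eqref{eq:rcps} is thus an increasing union along
a sequence of such thresholds, and the claim follows.

By Assumption~\ref{ass:indep}, we may condition on $\Done$ and take
$a=\alpha_c$. Outside an event of probability at most $\delta$, any selected
threshold then satisfies $\E[L\mid G_c]\le\mu_{\tau_c}\le\alpha_c$. This
completes the verification of~\eqref{eq:inputs}.

\paragraph{Proof of Corollary~\ref{cor:one}.}
Independence of the splits was used only to obtain i.i.d.\ sampling and to treat
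$\alpha_c$ as a constant. This proves (a).

For (b), fix $c$ and suppose that $\rho_c\le\rhob_c$ and $\pi_c\le\pib_c$. If
$c$ does not abstain, both factors of $a_c(\rhob_c,\pib_c)$
in~\eqref{eq:rescale} are positive, and neither decreases when the bounds are
replaced by the true rates. Hence $\rho_c,\pi_c<1$ and
\[
0<\alpha_c\le a_c^\circ:=a_c(\rho_c,\pi_c)\le B.
\]
The selected threshold passes at budget $\alpha_c$, so it also passes at budget
$a_c^\circ$. The number $a_c^\circ$ does not depend on the sample, so we may
exclude the event in~\eqref{eq:rcps} with $a=a_c^\circ$, at a cost of at most
$\delta$. Then~\eqref{eq:inputs} holds with $(\rho_c,\pi_c,a_c^\circ)$ in place
of $(\rhob_c,\pib_c,\alpha_c)$, and~\eqref{eq:line} with these values gives
\[
\E[L\mid A_c]\le(1-\rho_c)\frac{a_c^\circ}{1-\pi_c}+\rho_cB=\alpha_c^\star.
\]
We have excluded at most three events per domain, with total probability at most
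$\gamma$. \qed

\end{document}
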